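# Nearly Minimax Regret for Combinatorial Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A combinatorial causal bandit (CCB) asks a learner to raise the mean of a target variable by repeatedly intervening on up to $K$ nodes of a known causal graph. For binary generalized linear models (BGLMs) with $n$ nodes and in-degree at most $D$, Feng and Chen give a regret bound with leading term $O(\chi n\sqrt{DT}\log T)$, where $\chi$ is the ratio between the largest and smallest slopes of the link functions. We give an algorithm, BGLM-Elim, with leading term

$$O\Big(\sqrt{nK\min\{D,\;K+\chi\sqrt D\}\;T\log(en/K)}\Big).$$

It does not need their non-degeneracy assumption on the parents of a node. For constant $K$, the coefficient $\chi n\sqrt D$ is replaced by its square root. We also prove a lower bound that matches this term in $n$, $D$, $K$, $\chi$ and $T$ simultaneously, up to a factor $O(\log^3 n)$, under mild conditions on the parameters.

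## 1 Introduction

Causal bandits originate with Lattimore, Lattimore, and Reid (2016). The arms are interventions on a causal graph, and each pull reveals all observed variables together with the reward $Y$. Feng and Chen (2023) introduced the combinatorial version, where an arm is a set of at most $K$ variables. They parametrized the graph as a BGLM so that the regret need not scale with the number of arms. Their main theorem bounds the regret of the optimistic algorithm BGLM-OFU by

$$O\big(\chi n\sqrt{DT}\log T\big)+o(\sqrt T),\qquad \chi=L^{(1)}_{\max}/\kappa. \tag{1}$$

Besides two conditions on the links, the theorem assumes that each parent of a node stays random when the other parents are fixed. They leave the removal of this assumption open, and they give no lower bound.

In this paper we determine the optimal leading term up to logarithms. A graph with $m\le nD$ edges has $m$ unknown weights, so the analogy with linear bandits suggests the rate $\sqrt{mKT\log n}$. The true rate can be polynomially smaller. The role of the dimension is played by

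$$d=\min\{m,\;nK+\chi\sqrt{nm}\}. \tag{2}$$

The reason is that all parent vectors are pieces of one vector of length $n$, so exploring $n$ directions explores many nodes at once. Two effects limit this sharing. An intervention hides the mechanisms of the nodes it sets, which gives the term $nK$. The noise level and slope at a node change with the action, which gives the term $\chi\sqrt{nm}$. Our lower bound shows that both effects occur.

To summarize, we contribute (a) an algorithm with regret $O(\sqrt{dKT\log(en/K)})$ plus an explicit term that is polylogarithmic in $T$; (b) a second bound for the same algorithm, with no omitted terms, that is at least as good as (1) at every horizon; (c) the removal of the non-degeneracy assumption; and (d) a nearly matching lower bound. Proofs are in the appendix.

## 2 Related Works

**Causal Bandits.** The closest work is Feng and Chen (2023). To our knowledge, (1) is still the best published regret bound for general BGLMs on a known graph. Feng, Xiong, and Chen (2023) allow an unknown graph and obtain the leading term $O(\chi n^{3/2}\sqrt T\log T)$ under a weight gap condition. Xiong and Chen (2023) study pure exploration in BGLMs. Both BGLM results keep a form of the non-degeneracy assumption. Varici et al. (2023), Yan et al. (2024), and Yan and Tajer (2024) prove upper and lower bounds for structural equations with additive noise and soft interventions. Their upper bounds are exponential in the depth of the graph, whereas ours do not involve the depth.

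**Linear and Generalized Linear Bandits.** Our algorithm follows the pattern of phased elimination with an optimal design (Lattimore and Szepesvári 2020, Chapters 21–22). It also borrows the following tools:

- one-step estimators (van der Vaart 1998);
- likelihood confidence sets (Liu et al. 2023);
- the use of the law of total variance along a trajectory (Azar, Osband, and Munos 2017);
- regression weights that reflect both variance and uncertainty (Zhou and Gu 2022);
- subadditivity of the Hellinger distance (Jayram 2009; Foster et al. 2024).

The main new ingredient is Lemma 2, which gives a design of value $O(d)$ where the usual trace argument gives $O(m)$.

**Lower Bound Techniques.** Parallel bandit tasks that share one noisy observation appear in Cohen, Hazan, and Koren (2017). We need many such problems side by side, and we need it to be hard to tell which has the largest optimal value. We hide that information in parities. The analysis uses an XOR lemma of the kind proved by Maurer, Pietrzak, and Renner (2007) and Drucker (2012). We embed the problem in a BGLM by the multiplexing method of von Neumann (1956).

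## 3 Model and Preliminaries

We use the Markovian model of Feng and Chen (2023). The known directed acyclic graph $G$ has binary nodes $X_1,\dots,X_n=Y$ in topological order, with $n\ge3$. It has $m$ edges and in-degree at most $D$. The node $X_1$ always equals $1$ and is a parent of every other node. Below, $X$ ranges over the nodes other than $X_1$, and $V_X$ is the vector of values of the parents $\mathit{Pa}(X)$. A BGLM with weights $\theta=(\theta_X)$, where $\theta_X\in[0,1]^{\mathit{Pa}(X)}$, has

$$\Pr\{X=1\mid V_X\}=p_X(\theta):=f_X(\theta_X\cdot V_X).$$

The links $f_X$ are known and nondecreasing, and the true weights $\theta^*$ are unknown. The original model adds independent zero-mean noise to each probability. We average this noise out, which does not change the law of the observations.

The action set $\mathcal A$ consists of the subsets of $\{X_2,\dots,X_{n-1}\}$ of size at most $K$, where $1\le K\le n$. Playing $S$ sets its nodes to $1$ and reveals the values of all nodes. Let $P_{S,\theta}$ be the law of this feedback and $\sigma(S,\theta)$ the mean of $Y$. The regret over $T\ge4$ rounds is

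$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{S\in\mathcal A}\sigma(S,\theta^*)-\sigma(S_t,\theta^*)\Big).$$

We write $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. The Hellinger distance $H$ is at least the total variation distance. For Bernoulli laws with means $p$ and $q$, we write $h(p,q)$ for the Hellinger distance and $\mathrm{kl}(p,q)$ for the relative entropy. Recall that $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. Finally, $\|v\|_M^2=v^\top Mv$. The constants $C,C_1,C_2,C_3$ and those in $O(\cdot)$ are absolute.

## 4 Algorithm for BGLM CCB

We make two assumptions, whose constants are known to the learner.

**Assumption 1.** Each $f_X$ is twice differentiable, with $\dot f_X\le L^{(1)}$ and $|\ddot f_X|\le L^{(2)}$.

**Assumption 2.** Each $f_X$ satisfies $\dot f_X\ge\kappa>0$ on $[0,\|\theta^*_X\|_1]$.

The first is Assumption 1 of Feng and Chen, with the bound on $\ddot f_X$ read in absolute value as in their proof. The second follows from their Assumption 2. Their Assumption 3 asks that, without intervention, each non-constant parent of a node take both values with probability at least $\zeta>0$ given the other parents. We do not use it.

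Let $d$ be as in (2), and put

$$\chi=L^{(1)}/\kappa,\qquad \chi_2=1+L^{(2)}/\kappa^2,\qquad \Lambda=\ln(3\chi nT),\qquad \beta=3D\Lambda,\qquad \Gamma=C_1\chi^2mD\Lambda^2 .$$

Take the largest interval $[0,z]\subseteq[0,D]$ on which $\dot f_X\ge\kappa$. Let $[a_X,b_X]$ be its intersection with $f_X^{-1}([0,1])$, so that $b_X-a_X\le1/\kappa$. Let $\Theta_X$ be the set of weight vectors whose $X_1$-coordinate and $\ell_1$-norm both lie in $[a_X,b_X]$.

This known set contains $\theta_X^*$. It lies in an $\ell_1$-ball of radius $1/\kappa$, and $\theta_X\cdot V_X\in[a_X,b_X]$ for all $\theta_X\in\Theta_X$. By the volume bound, $\Theta_X$ has an $\ell_1$-net $\mathcal N_X\subseteq\Theta_X$ of radius $1/(L^{(1)}nT^2)$ and size at most $(3\chi nT^2)^D$. Put $\mathcal N=\prod_X\mathcal N_X$.

Given a reference point $\bar\theta\in\mathcal N$, let $\bar{\mathbb E}_S$ denote expectation under $P_{S,\bar\theta}$, and define

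$$\bar p_X=p_X(\bar\theta),\qquad \phi_X=\dot f_X(\bar\theta_X\cdot V_X)V_X,\qquad \nu_X=\bar p_X(1-\bar p_X)+1/n .$$

For $X\notin S$, fix the values of the nodes before $X$, and let the later nodes follow $\bar\theta$ and the intervention $S$. Let $\Delta_{S,X}\in[-1,1]$ be the change in the mean of $Y$ caused by setting $X$ to $1$ instead of $0$. It is a function of the nodes before $X$. Given also positive definite matrices $J=(J_X)$, set $\gamma=(10nm)^{-1/2}$, $\tau=\kappa^2/(nT)$, and

$$\omega_X=\nu_X+\gamma\|\phi_X\|_{J_X^{-1}},\qquad g_X(S)=\bar{\mathbb E}_S[\Delta_{S,X}\phi_X],\qquad I_X(S)=\bar{\mathbb E}_S\big[\phi_X\phi_X^\top/\omega_X\big].$$

For $X\in S$, both $g_X(S)$ and $I_X(S)$ are zero. Thus $g_X(S)$ is a gradient of the reward, and $I_X(S)$ is a damped Fisher information. A *design* for $\mathcal B\subseteq\mathcal A$ is a distribution $\lambda$ on $\mathcal B$ together with matrices $J$ such that

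$$J_X=\tau\,\mathrm{Id}+\sum_{S}\lambda(S)I_X(S)\ \text{ for all }X,\qquad \max_{S\in\mathcal B}\sum_X\|g_X(S)\|^2_{J_X^{-1}}\le12d. \tag{3}$$

After playing $N$ independent actions $S_t\sim\lambda$, we estimate the reward of $S\in\mathcal B$ by

$$\hat\sigma(S)=\sigma(S,\bar\theta)+\frac1N\sum_{t=1}^N\sum_{X\notin S_t}\frac{g_X(S)^\top J_X^{-1}\phi_X}{\omega_X}\,(X-\bar p_X), \tag{4}$$

where the $t$-th summand is evaluated on the feedback of round $t$.

> **Algorithm 1: BGLM-Elim**
>
> Set $\mathcal A_1=\mathcal A$. For $j=1,2,\dots$, until $T$ rounds have been played:
>
> 1. Set $N_j=2^j$, $z_j=\ln(2|\mathcal A|T/N_j)$, $\epsilon_j'=\sqrt{\Gamma/N_j}$, and $\epsilon_j''=C_2\big(\sqrt{dz_j/N_j}+\chi_2nm(\Gamma+z_j)/N_j\big)$.
> 2. Compute $\bar\theta=\text{BGLM-Pilot}(\mathcal A_j,N_j)$ and a design $(\lambda,J)$ for $\mathcal A_j$ at $\bar\theta$.
> 3. Play $N_j$ independent draws from $\lambda$. If $\epsilon_j''\le\epsilon_j'$, define $\hat\sigma$ by (4). Otherwise set $\hat\sigma(S)=\sigma(S,\bar\theta)$.
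> 4. With $\epsilon_j=\min\{\epsilon_j',\epsilon_j''\}$, keep $\mathcal A_{j+1}=\{S\in\mathcal A_j:\hat\sigma(S)\ge\max_{\mathcal A_j}\hat\sigma-2\epsilon_j\}$.

> **Algorithm 2: BGLM-Pilot$(\mathcal B,N)$**
>
> Set $\mathcal C_{1,X}=\mathcal N_X$, and write $\mathcal C_t=\prod_X\mathcal C_{t,X}$. For $t=1,\dots,N$:
>
> 1. Play an action $S_t\in\mathcal B$ that maximizes $\mathrm{diam}_t(S)=\max_{\theta,\theta'\in\mathcal C_t}H(P_{S,\theta},P_{S,\theta'})$.
> 2. Let $\mathcal L_{t,X}(\theta_X)$ be the likelihood of the values of $X$ given its parents, over the rounds $s\le t$ of this call with $X\notin S_s$.
> 3. Set $\mathcal C_{t+1,X}=\{\theta_X\in\mathcal C_{t,X}:\mathcal L_{t,X}(\theta_X)\ge e^{-\beta}\max_{\mathcal C_{t,X}}\mathcal L_{t,X}\}$.
>
> Return any $\bar\theta\in\mathcal C_{N+1}$.

The analysis has three components. The first says that the pilot learns the feedback law of every surviving action. It need not identify the weights, which is why no non-degeneracy assumption arises.

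**Lemma 1 (Accuracy of the Pilot).** *Let $\theta^*\in\mathcal N$ and $N\le T$, and let $C_1$ be large enough. With probability at least $1-3/T$, Algorithm 2 returns $\bar\theta$ with $H^2(P_{S,\bar\theta},P_{S,\theta^*})\le\Gamma/N$ for all $S\in\mathcal B$.*

The second is the source of the dimension $d$.

**Lemma 2 (Existence of a Design).** *For every $\bar\theta\in\mathcal N$, every nonempty $\mathcal B\subseteq\mathcal A$ has a design.*

The third says that the error of the pilot affects (4) only at second order.

**Lemma 3 (Accuracy of the Estimator).** *Let $N\le T$ and $z\ge1$, and let $C_2$ be large enough. Suppose $H(P_{S,\bar\theta},P_{S,\theta^*})\le\eta$ for all $S\in\mathcal B$. Then for each $S\in\mathcal B$, with probability at least $1-2e^{-z}$, the estimator (4) satisfies*

$$|\hat\sigma(S)-\sigma(S,\theta^*)|\le C_2\Big(\sqrt{dz/N}+\chi_2nm(\eta^2+z/N)\Big).$$

**Theorem 1 (Regret Bound of BGLM-Elim).** *Under Assumptions 1 and 2, Algorithm 1 satisfies both*

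$$R(T)=O\Big(\sqrt{\min\{m,\,nK+\chi\sqrt{nm}\}\;KT\ln(en/K)}\;+\;\chi^2\chi_2\,nm^2D\Lambda^3\Big) \tag{5}$$

*and*

$$R(T)=O\big(\chi\sqrt{mDT}\,\Lambda\big). \tag{6}$$

**Remarks.** Since $m\le nD$ and $K\ln(en/K)\le n$, the leading term of (5) is always $O(n\sqrt{DT})$. It therefore saves at least a factor $\chi\log T$ over (1). For constant $K$ it is $O(\sqrt{\chi n}\,D^{1/4}\sqrt{T\log n})$. For example, on dense graphs with constant $K$ and $\chi$, the bound $n^{3/2}\sqrt T\log T$ becomes $n^{3/4}\sqrt{T\log n}$.

The additive term of (5) can dominate at short horizons, and (6) covers that range. If $T\ge\chi n$, then (6) is $O(\chi D\sqrt{nT}\log T)$, which saves a factor $\sqrt{n/D}$ over (1). If $T<\chi n$, then (1) already exceeds the trivial bound $T$.

Like BGLM-OFU, our algorithm is not computationally efficient. The theorem concerns regret only.

## 5 Lower Bound for BGLM CCB

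Throughout this section, $C$ is a large constant and

$$K\ge2,\qquad \chi\ge200,\qquad C(K+\ln n)\le D\le \frac{n}{C\ln^2n},\qquad T\ge n^{11}. \tag{7}$$

The hard instance has many *cells*, each a bandit with $\Theta(K)$ parallel tasks. One cell is slightly better than the rest. A Boolean formula forces the learner to spend its entire budget on one cell at a time.

### 5.1 Constructing the Hard Instances

**Parameters.** Let $q$ be the largest power of two with $q\le\log_2K$, and let $k=q\lceil K/(2q)\rceil$. Then $K<4^q$ and $K/2\le k<K/2+q\le K$. Let $b$ be the largest power of two with $b\le D/(4k)$. Put $\chi_1=\min\{\chi,\sqrt D\}$ and $\upsilon=n^{-6}$. There are two cases.

- *Case A: $K\le\chi_1\sqrt D$.* Let $w=\lceil\sqrt D/\chi_1\rceil$, and let $g$ be the largest power of two with $g\le\chi_1\sqrt D$. Then $gw\le2D$ and $g\le\chi_1^2w$.
- *Case B: $K>\chi_1\sqrt D$.* Let $w=1$, and let $g$ be the largest power of two with $g\le K/4$. Here $q\le K/4$, so $g<K-k$.

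In both cases $g\ge\frac1{16}\min\{D,K+\chi\sqrt D\}$. Put $p_0=1-1/(2w)$, so that $p_0^w\ge1/2$.

**Modules.** A *root* is a node with the identity link whose only parent is $X_1$, with weight $\upsilon$. The graph has $M$ identical modules, where $M$ is a power of two fixed below. Each module contains:

- $2kb$ *source* roots $Z_{i,j,s}$, with $i\in[k]$, $j\in[b]$ and $s\in\{\pm1\}$. We call $i$ the *task* and $s$ the *sign*. The tasks are split into $k/q$ *blocks* of size $q$.
- $g$ cells, each made of $w$ *sensor* nodes. All sources of the module are parents of all its sensors.
- In Case A, one *selector* root for each cell, which is a parent of that cell's sensors.
- *Padding* roots, numbering $K-k-1$ in Case A and $K-k-(g-1)$ in Case B.

Roots and sensors together are called *primitives*.

**Unknown weights.** For each task $i$, each cell has a secret $\xi_i\in[b]\times\{\pm1\}$, which names one source of that task. The *score* $y\le k$ of the cell is the number of its secret sources that equal $1$. Put

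$$\varepsilon=\frac{\sqrt{bMg}}{2^8q\sqrt T}.$$

Since $Mg\le n$ and $k^2b\le n^2$, we have

$$\varepsilon^2k^2T\le2^{-16}n^3,\qquad \varepsilon k\le n^{-4}. \tag{8}$$

Non-secret sources have weight $0$. In Case B a sensor has the identity link, weight $1/2$ on $X_1$, and weight $\varepsilon$ on each secret source. Its mean is $p_0+\varepsilon y/w$.

In Case A a sensor has weight $0$ on $X_1$, weight $1/2$ on its selector, and weight $20\varepsilon/(\chi_1w)$ on each secret source. Its link is $1/4+x/20$ for $x\le0.1$ and $p_0+\chi_1(x-1/2)/20$ for $x\ge1/2$. We join the two pieces smoothly, with slopes in $[1/20,\chi_1/20]$ and second derivative $O(\chi_1^2)$, by letting the slope rise to its final value on an interval of length $1/\chi_1$. The sensor's mean is

$$p_0+\frac{\varepsilon y}{w}\ \text{ if the selector is }1,\qquad \frac14+\frac{\varepsilon y}{\chi_1w}\ \text{ if the selector is }0. \tag{9}$$

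**Legal actions.** An action is *legal* and *selects* the cell $c$ if it consists of the following $K$ nodes from the module of $c$:

- one source for each task, with the signs in each block having product $+1$;
- all padding roots;
- the selector of $c$ in Case A, or the sensors of the other $g-1$ cells in Case B.

**The formula.** We define a monotone formula $F$ on the primitives, with gates of fan-in at most two. Every AND or OR of many terms is a balanced binary tree, which is complete when the number of terms is a power of two. For a single task, let $\Pi^s(\{i\})=\bigvee_jZ_{i,j,s}$. For a set $U$ of tasks with halves $U_1$ and $U_2$, let

$$\Pi^s(U)=\big(\Pi^+(U_1)\wedge\Pi^s(U_2)\big)\vee\big(\Pi^-(U_1)\wedge\Pi^{-s}(U_2)\big).$$

By induction, $\Pi^s(U)$ can be true only if each task in $U$ has an active source. If each has exactly one, it is true exactly when the product of their signs is $s$.

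Let Check be the AND of the padding roots and of $\Pi^+(U)$ over all blocks $U$. The formula of a module is

$$\text{Check}\wedge\bigvee_{c}\Big(\text{selector of }c\ \wedge\bigwedge\text{sensors of }c\Big)\ \text{ in Case A},\qquad \text{Check}\wedge\bigwedge\text{sensors}\ \text{ in Case B}.$$

The formula $F$ is the OR of the module formulas, followed by a chain of $\lceil2\ln n\rceil$ unary AND gates.

**Realizing the formula.** The *cost* of a gate is the least number of primitives that make it true when set to $1$. We represent a gate $u$ by a *bundle* of $1200(\mathrm{cost}(u)+\lceil\ln n\rceil)$ nodes. A leaf is represented by its primitive, viewed as a bundle of size one.

Fix a smooth link $f_\wedge$ with slopes in $[1/20,10]$ such that

$$f_\wedge(x)=x/20\ \text{ for }x\le0.6,\qquad f_\wedge(x)=1-(1-x)/20\ \text{ for }x\ge0.8.$$

Put $f_\vee(x)=1-f_\wedge(1-x)$. Each node of a bundle applies the link of its gate to $\upsilon+(1-2\upsilon)\bar x$, where $\bar x$ is the average of the empirical means of the child bundles. The node $Y$ does the same with the identity link and the last bundle.

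**Size.** All costs are at most $K+w$, so (7) makes all in-degrees at most $D$. The block formulas of one module have at most $kqb\le qD$ gates, each of cost at most $q$. The module's other $O(D)$ gates form a tree of depth $O(\ln n)$ whose inputs have total cost $O(D)$. Adding the final OR and the chain, the graph has at most $C_3MqD\ln n$ nodes.

Let $M$ be the largest power of two for which this quantity is at most $n$. By (7), $M\ge16$. Add unused roots to reach exactly $n$ nodes.

**Priors.** All blocks of all cells receive independent secrets. Under the prior $\pi_0$, the secrets of each block are uniform subject to having sign product $-1$. The prior $\pi_c$ differs only in that the blocks of cell $c$ have sign product $+1$.

### 5.2 Regret on the Hard Instances

The first lemma says that the learner must find the special cell.

**Lemma 4 (Gaps).** *For every instance in the support of $\pi_c$, each illegal action has gap at least $1/8$. Each legal action that does not select $c$ has gap at least $\varepsilon k/(4q)$.*

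The second says that the parity of a block is hard to learn. Consider $q$ independent uniform secrets $\xi_i\in[b]\times\{\pm1\}$. A query $(i,a,p,p')$, with $p,p'\in(0,1)$, returns a fresh Bernoulli variable with mean $p'$ if $a=\xi_i$ and mean $p$ otherwise. The query charges the price $\mathrm{kl}(p,p')$ to task $i$.

**Lemma 5 (Hardness of a Parity).** *Suppose an adaptive strategy makes boundedly many queries and never charges more than $2^{-10}b$ in total to any one task. Then the laws of its transcript given sign product $+1$ and given sign product $-1$ are within total variation $32^{-q}$.*

**Theorem 2 (Regret Lower Bound).** *Under (7), there is a graph with $n$ nodes and in-degree at most $D$, and there are links with $\kappa=1/20$, $L^{(1)}=\chi/20$ and $L^{(2)}=O(\min\{\chi^2,D\})$, such that every algorithm has*

$$R(T)=\Omega\left(\frac{\sqrt{nK\min\{D,\,K+\chi\sqrt D\}\,T}}{\ln^{5/2}(2K)\,\sqrt{\ln n}}\right)$$

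*for some $\theta^*$. The graph and links do not depend on $T$. The instances satisfy all three assumptions of Feng and Chen (2023), with $\zeta=(n^{-6}/20)^n$.*

**Remarks.** Once $T$ exceeds a polynomial in $n$ and $\chi$, the leading term of (5) dominates. In the range (7), Theorems 1 and 2 then determine the minimax regret up to a factor $O(\ln^{5/2}(2K)\ln n)$. There are three regimes.

| Range of $\chi$ | Minimax regret, up to logarithms |
|---|---|
| $\chi\le K/\sqrt D$ | $K\sqrt{nT}$ |
| $K/\sqrt D\le\chi\le\sqrt D$ | $D^{1/4}\sqrt{\chi nKT}$ |
| $\chi\ge\sqrt D$ | $\sqrt{nDKT}$ |

The condition $K\ge2$ is necessary. For $K=1$ there are fewer than $n$ arms, so regret $O(\sqrt{nT})$ is attainable (Audibert and Bubeck 2009).

## 6 Conclusion and Future Work

We have found the leading term of the minimax regret for CCB on Markovian BGLMs, up to logarithmic factors, in the range (7). The upper bound holds for all parameters and needs no non-degeneracy assumption.

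Several questions remain. Our lower bound does not cover short horizons or slope ratios close to $1$. Its instances have a very small $\zeta$, so it does not rule out a better rate when $\zeta$ is an absolute constant. Efficient computation and BGLMs with hidden variables are also outside our results.

# Appendix

## A Notations

Appendix B uses the notation of Section 4, and Appendix C uses that of Section 5. We also need the following.

| Notation | Meaning |
|---|---|
| $\mathbb E^*_S$ | expectation under $P_{S,\theta^*}$ |
| $\mathbf X$ | the vector of values of all $n$ nodes |
| $[\Sigma]_X$ | the principal submatrix of an $n\times n$ matrix $\Sigma$ indexed by $\mathit{Pa}(X)$ |
| $\Sigma^+$ | the pseudoinverse of $\Sigma$ |
| $\preceq$ | the positive semidefinite order |

## B Proofs for the Algorithm (Section 4)

### B.1 A Technical Lemma

The next lemma is known up to constants (Jayram 2009; Foster et al. 2024). We include a short proof.

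**Lemma 6.** *Let $P$ and $Q$ be laws of a finite binary sequence, generated by kernels $P_i$ and $Q_i$. Let $h_i$ be the Hellinger distance between the $i$-th kernels, viewed as a function of the earlier coordinates. Then*

$$H^2(P,Q)\le5\sum_i\mathbb E_Ph_i^2,\qquad\text{and}\qquad \mathbb E_Ph_i^2\le4H^2(P,Q)\ \text{ for every }i.$$

*Proof.* Let $\varphi(x)=x$ on $[0,1]$ and $\varphi(x)=2-1/x$ for $x>1$. Then $\varphi(x)\le x$ and $0\le x\varphi'(x)\le1$. For $x,y\ge0$, consider the quantity $\varphi(xy)-\varphi(x)-x\varphi'(x)(y-1)$.

- If $x\le1$ and $xy\le1$, it is $0$.
- If $x\le1<xy$, it is $-(xy-1)^2/(xy)$.
- If $x>1$ and $xy>1$, it is $-(y-1)^2/(xy)$.
- If $xy\le1<x$, it is $xy+(2-y)/x-2\ge2\sqrt{y(2-y)}-2\ge 2y(2-y)-2$.

In every case it is at least $-2(y-1)^2$.

Under $P$, the variable $y_i=\sqrt{Q_i/P_i}$ has conditional mean $1-h_i^2/2$, and $(y_i-1)^2$ has conditional mean at most $h_i^2$. Apply the inequality with $x=y_1\cdots y_{i-1}$ and $y=y_i$, and sum over $i$. This gives

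$$1-\tfrac12H^2(P,Q)=\mathbb E_P\prod_iy_i\ge\mathbb E_P\,\varphi\Big(\prod_iy_i\Big)\ge1-\tfrac52\sum_i\mathbb E_Ph_i^2 .$$

For the second claim, the triangle inequality and data processing give

$$\sqrt{\mathbb E_Ph_i^2}=H(P_{<i}P_i,P_{<i}Q_i)\le H(P_{\le i},Q_{\le i})+H(Q_{<i},P_{<i})\le2H(P,Q).\qquad\square$$

### B.2 Proof of the Accuracy of the Pilot (Lemma 1)

**Step 1: Confidence sets.** For $\theta_X\in\mathcal N_X$, let $h_{t,X}(\theta_X)=h(p_X(\theta),p_X(\theta^*))$, evaluated in round $t$. Set it to $0$ if $X\in S_t$. The ratio $\mathcal R_t=\mathcal L_{t,X}(\theta_X)/\mathcal L_{t,X}(\theta_X^*)$ is a nonnegative supermartingale starting at $1$. So is

$$\sqrt{\mathcal R_t}\,\exp\Big(\frac12\sum_{s\le t}h_{s,X}^2(\theta_X)\Big),$$

because the square root of one likelihood ratio has conditional mean $1-h^2/2$.

We have $n|\mathcal N_X|e^{-\beta}\le1/T$. By Ville's inequality, with probability at least $1-2/T$ all these processes stay below $e^\beta$. On this event $\theta^*$ is never removed. Every $\theta_X\in\mathcal C_{t,X}$ then has $\mathcal R_{t-1}\ge e^{-\beta}$, and hence

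$$\sum_{s<t}h^2_{s,X}(\theta_X)\le3\beta. \tag{10}$$

**Step 2: Widths at one node.** For $p,p'\in[0,1]$, put $e=|p-p'|$ and $\mu=\min\{p,1-p\}$. Then

$$\frac{e^2}{4(\mu+e)}\le h^2(p,p')\le\frac{4e^2}{\mu+e}, \tag{11}$$

with $0/0=0$. This follows from $(\sqrt p-\sqrt{p'})^2=e^2/(\sqrt p+\sqrt{p'})^2$ and $(p+e)/2\le(\sqrt p+\sqrt{p'})^2\le4(p+e)$, together with the same facts for $1-p$ and $1-p'$.

Fix $X$ and consider only rounds with $X\notin S_t$. Let $V_t$ be the parent vector in round $t$, and define in that round

$$\mu_t=\min\{p_X(\theta^*),1-p_X(\theta^*)\},\qquad e_t=\max_{\theta\in\mathcal C_t}|p_X(\theta)-p_X(\theta^*)|,\qquad c_t=\mu_t+e_t+1/T.$$

Put $x_t=V_t/\sqrt{c_t}$ and $M_t=\mathrm{Id}+\sum_{s<t}x_sx_s^\top$.

Take $\theta_X\in\mathcal C_{t,X}$ and let $u=\kappa(\theta_X-\theta_X^*)$, so that $\|u\|_2\le2$. The confidence sets are nested, so (11) and the slope bound give $(u\cdot x_s)^2\le4h^2_{s,X}(\theta_X)$ for $s<t$. By (10), $\|u\|^2_{M_t}\le4+12\beta\le16\beta$. Since also $e_t^2/c_t\le1$, we obtain

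$$e_t^2/c_t\le16\chi^2\beta\min\{1,\|x_t\|^2_{M_t^{-1}}\}.$$

The elliptical potential inequality (Abbasi-Yadkori, Pál, and Szepesvári 2011, Lemma 11) states that $\sum_t\min\{1,\|x_t\|^2_{M_t^{-1}}\}\le2\ln\det M_{N+1}$. The right side is at most $2|\mathit{Pa}(X)|\ln(1+T^2)$. Moreover, (11) gives

$$\max_{\mathcal C_{t,X}}h^2_{t,X}\le \frac{4e_t^2}{\mu_t+e_t}\le\frac{4e_t^2}{c_t}+\frac4T.$$

Therefore $W_t=\sum_X\max_{\mathcal C_{t,X}}h^2_{t,X}$ satisfies $\sum_tW_t=O(\chi^2mD\Lambda^2)$.

**Step 3: Joint laws.** Let $\overline W_t$ be the mean of $W_t$ given the history before round $t$. We have $W_t\in[0,2n]$. Any random variable $x\in[0,1]$ satisfies $\mathbb Ee^{-x}\le e^{-\mathbb Ex/2}$. Hence, by Markov's inequality, with probability at least $1-1/T$,

$$\sum_t\overline W_t\le2\sum_tW_t+4n\ln T.$$

The triangle inequality through $P_{S_t,\theta^*}$ and Lemma 6 give $\mathrm{diam}_t(S_t)^2\le20\overline W_t$. Both $\bar\theta$ and $\theta^*$ lie in every $\mathcal C_t$. So for every $S\in\mathcal B$,

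$$NH^2(P_{S,\bar\theta},P_{S,\theta^*})\le\sum_t\mathrm{diam}_t(S_t)^2=O(\chi^2mD\Lambda^2),$$

where we used $m\ge n-1$. $\square$

### B.3 Proof of the Existence of a Design (Lemma 2)

For given $J$, define

$$A(S)=\sum_X\|g_X(S)\|^2_{J_X^{-1}},\qquad \rho_X(S)=\mathrm{tr}\big(J_X^{-1}I_X(S)\big),\qquad \rho(S)=\sum_X\rho_X(S).$$

Let $\Psi(S)=\min\{A(S)/(6d),4\}+\rho(S)/m$. We write $\mathbb E_\lambda$ for an average over $S\sim\lambda$.

**Step 1: A fixed point.** Consider the pairs $(\lambda,J)$ with $\tau\,\mathrm{Id}\preceq J_X\preceq(\tau+nD(L^{(1)})^2)\mathrm{Id}$ for all $X$. They form a compact convex set. Since $\omega_X\ge1/n$, the continuous map

$$J_X'=\tau\,\mathrm{Id}+\mathbb E_\lambda I_X(S),\qquad \lambda'(S)\propto\lambda(S)+\big(\Psi(S)-\mathbb E_\lambda\Psi\big)_+$$

sends this set to itself. The update of $\lambda$ is that of Nash (1951). By Brouwer's theorem there is a fixed point, and it satisfies the first condition in (3).

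Some $S$ in the support of $\lambda$ has $\Psi(S)\le\mathbb E_\lambda\Psi$. The fixed point equation for this $S$ forces the normalizing constant to be $1$. Hence

$$\Psi(S)\le\mathbb E_\lambda\Psi\qquad\text{for all }S\in\mathcal B. \tag{12}$$

Also $\mathbb E_\lambda\rho=\sum_X\mathrm{tr}(J_X^{-1}(J_X-\tau\,\mathrm{Id}))\le m$. Thus $\mathbb E_\lambda\Psi\le5$, and $\rho(S)\le5m$ for all $S$.

It remains to prove $\mathbb E_\lambda A\le6d$. Then (12) gives $\Psi\le2$ everywhere, and so $A\le12d$.

**Step 2: Total variance.** Fix $S$. Let $\Omega=1+\gamma\sum_{X\notin S}\|\phi_X\|_{J_X^{-1}}$ and $y=\bar{\mathbb E}_S\Omega-1$. By Cauchy–Schwarz and $\nu_X\le1$,

$$y^2\le\gamma^2\rho(S)\sum_{X\notin S}\bar{\mathbb E}_S\,\omega_X\le\frac{n+y}{2n}.$$

Therefore $y\le1$. Revealing the nodes in order gives the telescoping identity

$$Y-\sigma(S,\bar\theta)=\sum_{X\notin S}\Delta_{S,X}(X-\bar p_X). \tag{13}$$

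It holds for every configuration consistent with $S$. Under $\bar\theta$ its terms are martingale differences, so $\sum_{X\notin S}\bar{\mathbb E}_S[\Delta_{S,X}^2\bar p_X(1-\bar p_X)]=\mathrm{Var}(Y)\le1/4$.

Let $v_X(S)=\bar{\mathbb E}_S[\Delta_{S,X}^2\omega_X]$ for $X\notin S$, and $v_X(S)=0$ otherwise. Then

$$\sum_Xv_X(S)\le\tfrac14+1+y\le3,\qquad g_X(S)g_X(S)^\top\preceq v_X(S)I_X(S), \tag{14}$$

where the second inequality is Cauchy–Schwarz. It follows that $\|g_X(S)\|^2_{J_X^{-1}}\le v_X(S)\rho_X(S)$, and so $\mathbb E_\lambda A\le3m$.

**Step 3: One covariance matrix for all nodes.** Define the $n\times n$ matrices

$$\Sigma_S=\bar{\mathbb E}_S[\mathbf X\mathbf X^\top/\Omega],\qquad \Sigma=\mathbb E_\lambda\Sigma_S,\qquad \Sigma^X=\sum_{S\ni X}\lambda(S)\Sigma_S .$$

For $X\notin S$ we have $\omega_X\le\Omega$. Hence $J_X\succeq\kappa^2[\Sigma-\Sigma^X]_X$. Every action has at most $K$ nodes, so $\sum_X\Sigma^X\preceq K\Sigma$.

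Let $r_X$ be the number of eigenvalues of $(\Sigma^+)^{1/2}\Sigma^X(\Sigma^+)^{1/2}$ that exceed $1/2$. Taking traces gives $\sum_Xr_X\le2nK$. Keep only these eigenvalues and conjugate by $\Sigma^{1/2}$. This yields $R_X\succeq0$ of rank at most $r_X$ with $\Sigma^X\preceq\Sigma/2+R_X$. Consequently,

$$\tilde J_X:=J_X+\kappa^2[R_X]_X\succeq\tfrac12\kappa^2[\Sigma]_X. \tag{15}$$

Write $J_X^{-1}=Q_X+\tilde J_X^{-1}$. We bound the two parts separately.

**Step 4: Directions hidden by interventions.** The matrix $Q_X=J_X^{-1}(\tilde J_X-J_X)\tilde J_X^{-1}$ has rank at most $r_X$ and satisfies $0\preceq Q_X\preceq J_X^{-1}$. So $\mathrm{tr}(Q_XJ_X)\le r_X$. By (14),

$$\mathbb E_\lambda\sum_X\|g_X(S)\|^2_{Q_X}\le3\sum_X\mathrm{tr}(Q_XJ_X)\le6nK.$$

**Step 5: Shared directions.** Let $S$ be in the support of $\lambda$, and let $t(S)=\mathrm{tr}(\Sigma^+\Sigma_S)$. Then $\Sigma_S\preceq t(S)\Sigma$ and $\mathbb E_\lambda t\le n$. Using Cauchy–Schwarz with $|\Delta_{S,X}|\le1$ and $\bar{\mathbb E}_S\Omega\le2$, and then (15), we get

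$$g_X(S)g_X(S)^\top\preceq2(L^{(1)})^2[\Sigma_S]_X\preceq4\chi^2t(S)\tilde J_X.$$

So $\|g_X(S)\|^2_{\tilde J_X^{-1}}$ is at most $4\chi^2t(S)$. By Step 2 it is also at most $v_X(S)\rho_X(S)$. Taking the geometric mean of the two bounds gives

$$\sum_X\|g_X(S)\|^2_{\tilde J_X^{-1}}\le2\chi\sqrt{t(S)}\sum_X\sqrt{v_X(S)\rho_X(S)}\le2\chi\sqrt{3\,t(S)\rho(S)}.$$

By Cauchy–Schwarz, the $\lambda$-average of the right side is at most $2\chi\sqrt{3nm}$. Altogether,

$$\mathbb E_\lambda A\le\min\{3m,\;6nK+4\chi\sqrt{nm}\}\le6d.\qquad\square$$

### B.4 Proof of the Accuracy of the Estimator (Lemma 3)

Put $u_X=\theta^*_X-\bar\theta_X$ and $\delta_X=p_X(\theta^*)-\bar p_X$.

**Step 1: Linearization.** Let $S'\in\mathcal B$ and $X\notin S'$, and let $\psi$ be a function of the nodes before $X$. We claim that

$$\big|\mathbb E^*_{S'}[\psi\delta_X]-\bar{\mathbb E}_{S'}[\psi\phi_X]\cdot u_X\big|\le4\chi_2\|\psi\|_\infty\eta^2. \tag{16}$$

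By Lemma 6, $\delta_X^2$ has mean at most $4\eta^2$ under both laws. Writing $P-Q=(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)$ and using Cauchy–Schwarz gives

$$\big|\mathbb E^*_{S'}[\psi\delta_X]-\bar{\mathbb E}_{S'}[\psi\delta_X]\big|\le4\|\psi\|_\infty\eta^2.$$

Taylor's theorem gives $|\delta_X-\phi_X\cdot u_X|\le\frac12L^{(2)}(u_X\cdot V_X)^2\le L^{(2)}\delta_X^2/(2\kappa^2)$. Together these prove (16).

**Step 2: Bias.** Fix $S$, and put $\alpha_X=J_X^{-1}g_X(S)$ and $\psi_X=\alpha_X\cdot\phi_X/\omega_X$. By (3), $\sum_X\|\alpha_X\|^2_{J_X}\le12d$. The definition of $\omega_X$ gives $|\psi_X|\le\|\alpha_X\|_{J_X}/\gamma$. Therefore

$$\sum_X\|\psi_X\|_\infty\le\sqrt{12nd}/\gamma\le B:=11nm.$$

The summands of (4) are independent copies of $Z=\sum_{X\notin S'}\psi_X(X-\bar p_X)$ with $S'\sim\lambda$, and $|Z|\le B$.

Take $\mathbb E^*_S$ in (13) and apply (16) with $\psi=\Delta_{S,X}$. Then apply (16) with $\psi=\psi_X$ and average over $S'$. The two results are

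$$\Big|\sigma(S,\theta^*)-\sigma(S,\bar\theta)-\sum_Xg_X(S)\cdot u_X\Big|\le4\chi_2n\eta^2,$$

$$\Big|\mathbb E^*Z-\sum_X\alpha_X^\top(J_X-\tau\,\mathrm{Id})u_X\Big|\le4\chi_2B\eta^2.$$

The two sums differ by $\tau\sum_X\alpha_X\cdot u_X$. Since $\tau\sum_X\|\alpha_X\|_2^2\le12d$ and $\sum_X\|u_X\|_2^2\le4n/\kappa^2$, this has absolute value at most $7\sqrt{d/T}$. The bias of (4) is thus at most $4\chi_2(B+n)\eta^2+7\sqrt{d/T}$.

**Step 3: Fluctuation.** Under $\bar\theta$, the terms of $Z$ are martingale differences given $S'$. Hence $\bar{\mathbb E}Z^2\le\sum_X\|\alpha_X\|^2_{J_X}\le12d$.

The two joint laws of $S'$ and its feedback are within Hellinger distance $\eta$. By Minkowski's inequality, $\sqrt{\mathbb E^*Z^2}\le\sqrt{12d}+B\eta$. By Bernstein's inequality, with probability at least $1-2e^{-z}$ the sample mean of $Z$ is within

$$(\sqrt{12d}+B\eta)\sqrt{2z/N}+\frac{4Bz}{3N}$$

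of $\mathbb E^*Z$. Using $\eta\sqrt{2z/N}\le\eta^2+z/N$ and adding the bias finishes the proof. $\square$

### B.5 Proof of the Regret Bound (Theorem 1)

Replacing $\theta^*$ by a nearest point of $\mathcal N$ changes each conditional probability by at most $1/(nT^2)$. Each mean reward then changes by at most $1/T^2$, and the law of the whole interaction changes by at most $1/T$ in total variation. So the regret changes by $O(1)$, and we may assume $\theta^*\in\mathcal N$.

Every phase that starts has $N_j\le T$. Call phase $j$ *successful* if all its estimates have error at most $\epsilon_j$. By Lemmas 1–3, its conditional probability of failure is at most $3/T+N_j/T\le3N_j/T$.

Suppose phases $1,\dots,j-1$ succeed. Then $\mathcal A_j$ contains an optimal action, and all its actions have gap at most $4\epsilon_{j-1}$, where $\epsilon_0=1$. This gap bound persists if phase $j$ fails, because the sets only shrink. Charging all remaining rounds to the first failed phase gives

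$$R(T)\le\sum_j4\epsilon_{j-1}\Big(2N_j+T\cdot\frac{3N_j}T\Big)=O\Big(1+\sum_jN_j\epsilon_j\Big).$$

Using $\epsilon_j\le\epsilon_j'$ gives $O(\sqrt{\Gamma T})$, which is (6).

For (5), use $\epsilon_j\le\epsilon_j''$. The $N_j$ grow geometrically, so $\sum_j\sqrt{N_jz_j}=O(\sqrt{T\ln(2|\mathcal A|)})$, and $\ln|\mathcal A|\le K\ln(en/K)$. There are $O(\Lambda)$ phases and $z_j=O(\Gamma)$, so the remaining terms sum to $O(\chi_2nm\Gamma\Lambda)$. $\square$

## C Proofs for the Lower Bound (Section 5)

### C.1 Proof of the Gap Bounds (Lemma 4)

**Step 1: The bundles compute the formula.** Fix an action $S$ and the values $x$ of the primitives. Call a gate $u$ *overridden* if $S$ contains more than $\mathrm{cost}(u)$ nodes of its bundle. Evaluate $F$ on $x$ with the overridden gates forced to be true.

Generate each bundle by first sampling all its nodes and then overwriting those in $S$. By Hoeffding's inequality and a union bound, with probability at least $1-2n^{-5}$ every bundle's mean before overwriting is within $0.05$ of its conditional expectation. On this event, two facts follow by induction up the formula.

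(i) Every false gate has bundle mean at most $0.1$. Indeed, its nodes have conditional mean at most $0.03$, and overwriting adds at most $1/1200$.

(ii) If $S$ contains no bundle node, every true gate has bundle mean at least $0.9$. Indeed, its nodes have conditional mean at least $0.97$.

Let $\Phi(x)$ be the mean of $Y$ given $x$ when no bundle node is set. The function $\Phi$ does not depend on $\varepsilon$ or on the secrets. Let $\mu_i$ be the expected distance between $F(x)$ and the mean of the $i$-th bundle of the final chain. Since $f_\wedge$ has slope $1/20$ near $0$ and near $1$, we have $\mu_{i+1}\le(\mu_i+\upsilon)/20+2n^{-5}$. Hence

$$|\Phi(x)-F(x)|\le n^{-4}. \tag{17}$$

Call a round *quiet* if all roots outside $S$ equal $0$. This has probability at least $1-n^{-5}$. In a quiet round with a legal action, $F$ is the AND of the sensors of the selected cell. Every legal action therefore has reward at least $(1-n^{-5})p_0^w-n^{-4}\ge0.49$.

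**Step 2: Illegal actions.** Let $S$ be illegal. Form $S'$ from the primitives in $S$ by adding, for each overridden gate, a smallest set of primitives that makes it true. If $S$ contains a bundle node, then $|S'|<|S|$. Otherwise $S'=S$. In both cases $S'$ is illegal and has size at most $K$.

By monotonicity, the evaluation in Step 1 can be true only if $F$ is true after the coordinates of $x$ in $S'$ are set to $1$. Consider a quiet round, so that the roots equal to $1$ after this change are exactly those in $S'$.

In Case A, a true module formula needs a source for every task, all padding roots, and a selector. These exhaust the budget, so each task has exactly one source and the signs satisfy the parity constraints. Then $S'$ would be legal. So $F$ is false.

In Case B, a true Check needs $K-g+1>K/2$ roots. So at most one module passes its Check, and $S'$ determines which. If $S'$ contained $g-1$ sensors of that module, it would be legal. Hence two specified sensors lie outside $S'$, and both must equal $1$. This has probability at most $(1/2+\varepsilon k)^2$.

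By (i), the reward of $S$ is at most $(1/2+\varepsilon k)^2+0.1+\upsilon+3n^{-5}\le0.36$. Its gap exceeds $1/8$.

**Step 3: Legal actions.** When $\varepsilon=0$, all legal actions have exactly the same reward. To see this, note that each of the following permutations of the primitives preserves $F$ up to the order of children:

- automorphisms of the complete trees over modules and over cells;
- automorphisms of the complete tree over $j$, for fixed $(i,s)$;
- sign flips of an even number of tasks in one block.

For the last item, induction shows that flipping one task of $U$ exchanges $\Pi^+(U)$ and $\Pi^-(U)$. These permutations preserve costs, so they extend to automorphisms of the weighted network. They act transitively on the legal actions.

Now fix a legal action whose selected cell has score $y$ in quiet rounds. Put $\varrho(y)=(p_0+\varepsilon y/w)^w$. Given the roots, the law of the sensors differs from its law at $\varepsilon=0$ by at most $n\varepsilon k$ in total variation.

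By (17), the mean of $\Phi-F$ therefore changes by at most $2n^{-4}\cdot n\varepsilon k$. The conditional mean of $F$ changes by $\varrho(y)-\varrho(0)$ in a quiet round, and by at most $n\varepsilon k$ in any round. Thus the reward equals a common constant plus $\varrho(y)$, up to an error of $4n^{-3}\varepsilon k\le\varepsilon/8$.

Under $\pi_c$, some legal action selects $c$ and has score $k$. In any other cell the secret signs of each block have product $-1$, so a legal action misses at least one secret per block. Its score is at most $k-k/q$. Since $\varrho'\ge\varepsilon/2$, its gap is at least $\varepsilon k/(2q)-\varepsilon/4\ge\varepsilon k/(4q)$. $\square$

### C.2 Proof of the Hardness of a Parity (Lemma 5)

By convexity we may take the strategy to be deterministic. For a uniform sign $s$, the total variation between the transcript laws given $s=+1$ and given $s=-1$ equals $\mathbb E\big|\mathbb E[s\mid\text{transcript}]\big|$.

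First let $q=1$. Let $P_\xi$ be the transcript law with secret $\xi$, and let $P_\varnothing$ be the law when every query is answered with mean $p$. The chain rule gives $\sum_\xi\mathrm{KL}(P_\varnothing\|P_\xi)\le2^{-10}b$. By the inequalities of Pinsker and Jensen, the total variation between $P_\varnothing$ and $P_\xi$, averaged over the $2b$ secrets, is at most $2^{-6}$. The triangle inequality gives the bound $1/32$.

For general $q$, let $s_i$ be the sign of $\xi_i$. For a history $o$ of queries and answers on one task, let $\mathcal U(o)$ be the supremum of

$$\mathbb E\Big[\big|\mathbb E[s_i\mid\text{final history}]\big|\;\Big|\;o\Big]$$

over finite continuations on that task that respect its budget. The case $q=1$ gives $\mathcal U(\varnothing)\le1/32$. Stopping at once shows $\mathcal U(o)\ge|\mathbb E[s_i\mid o]|$. Concatenating strategies shows that one more admissible query cannot increase $\mathcal U$ in conditional expectation.

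In the game with $q$ tasks the likelihood factorizes. So the posterior is the product of the posteriors given the separate histories $o_i$. Each query changes only one $o_i$, and hence $\prod_i\mathcal U(o_i)$ is a supermartingale. At termination,

$$\mathbb E\Big|\mathbb E\Big[\prod_is_i\Bigm|\text{transcript}\Big]\Big|=\mathbb E\prod_i\big|\mathbb E[s_i\mid o_i]\big|\le\mathbb E\prod_i\mathcal U(o_i)\le32^{-q}.\qquad\square$$

### C.3 Proof of the Regret Lower Bound (Theorem 2)

All links have slopes in $[1/20,\chi/20]$ on the whole real line. All conditional probabilities lie in $[\upsilon/20,1-\upsilon/20]$, so without intervention every configuration has probability at least $(\upsilon/20)^n$. This verifies the three assumptions. Now fix an algorithm.

**Step 1: A neglected cell.** Call a round *good* if it is quiet and its action is legal. In the *modified environment*, the sensors are sampled with $\varepsilon=0$ in every round that is not good. Let $\tilde{\mathbb P}_0$ and $\tilde{\mathbb P}_c$ be the laws of the interaction with this environment under $\pi_0$ and $\pi_c$. Let $\mathbb P_c$ be the law with the real environment under $\pi_c$.

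A legal round adds $1$ to the *load* of the selected cell, and $1/g$ to the load of each other cell in its module. The total load is at most $2T$. Let $t_0=8T/(Mg)\le T/2$, and let $\mathcal E_c$ be the event that the final load of $c$ is at most $t_0$. At most a quarter of the $Mg$ cells can have load above $t_0$. So we can fix a cell $c$ with $\tilde{\mathbb P}_0(\mathcal E_c)\ge3/4$.

**Step 2: Changing its parities.** Move from $\pi_0$ to $\pi_c$ by changing the sign product of one block of $c$ at a time. For one such change, condition on all secrets outside that block. We simulate the modified environment with the queries of Lemma 5, stopping just before the load of $c$ would exceed $t_0$. This simulation determines whether $\mathcal E_c$ holds.

The unknown block affects only the sensors of $c$ that are not set, and only in good rounds played in the module of $c$. In such a round, let $a_i$ be the source chosen for task $i$. Each of these sensors has mean

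$$p+\alpha\sum_{i\in\text{block}}\mathbf 1\{a_i=\xi_i\},$$

where $p$ is known. Here $\alpha=\varepsilon/w$ if $c$ is selected. If it is not, then $\alpha=\varepsilon/(\chi_1w)$ in Case A by (9), while in Case B the sensor is set.

To generate one sensor, make the query $(i,a_i,p,p')$ with $p'=p+q\alpha$ for each of the $q$ tasks, and return a uniformly chosen answer. This has the required law. We now bound the price charged to one task in one round.

- If $c$ is selected, then $1/2\le p'\le1-1/(4w)$. The price is at most $w\cdot8w(q\varepsilon/w)^2=8q^2\varepsilon^2$.
- If $c$ is not selected, then $1/4\le p'\le1/2$. The price is at most $8w\,(q\varepsilon/(\chi_1w))^2\le8q^2\varepsilon^2/g$.

The total price per task is thus at most $8q^2\varepsilon^2t_0=2^{-10}b$. By Lemma 5, each change moves the probability of $\mathcal E_c$ by at most $32^{-q}$. There are at most $K<4^q$ changes, so

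$$\tilde{\mathbb P}_c(\mathcal E_c)\ge3/4-8^{-q}\ge5/8.$$

**Step 3: Returning to the real environment.** Let $R$ be the regret averaged over $\pi_c$. We claim that $R\ge\varepsilon kT/(16q)$. We may assume $R\le\varepsilon kT$, and then $R\le n^{-4}T$ by (8).

By Lemma 4, the expected number of rounds that are not good is at most $8R+n^{-5}T\le9n^{-4}T$ under $\mathbb P_c$. In each of these rounds, the relative entropy between the real and modified laws of one sensor is at most $6\varepsilon^2k^2$. All other kernels agree. The chain rule and (8) give

$$\mathrm{KL}(\mathbb P_c\|\tilde{\mathbb P}_c)\le6n\varepsilon^2k^2\cdot9n^{-4}T<2^{-10}.$$

Pinsker's inequality now yields $\mathbb P_c(\mathcal E_c)\ge1/2$.

On $\mathcal E_c$, at least $T/2$ rounds use an action that is illegal or selects another cell. By Lemma 4, each costs at least $\varepsilon k/(4q)$. This proves the claim.

Finally, $k^2b\ge KD/16$ and $M\ge n/(2C_3qD\ln n)$, so

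$$R\ge\frac{k\sqrt{bMgT}}{2^{12}q^2}=\Omega\Bigg(\sqrt{\frac{nKgT}{q^5\ln n}}\Bigg).$$

We have $q\le\log_2K$ and $g\ge\frac1{16}\min\{D,K+\chi\sqrt D\}$. Some instance in the support of $\pi_c$ has regret at least $R$, and the theorem follows. $\square$
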